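\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Co}{\mathrm{C}_0}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\st}{\,:\,}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nonlinear Eigenvalue Problems and Their Duals:\\
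Prescribed Spectra, Reflexivity, and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex, absolutely one-homogeneous functional $J$ on a Banach space, with values in $[0,\infty]$, defines a nonlinear eigenvalue problem. Bungert and Korolev attached to it a dual problem, which is equivalent to it on reflexive spaces. We determine what remains of this duality without reflexivity, for lower semicontinuous and coercive $J$. Repeated dualization produces sets of eigenvalues $\Sigma_0\subset\Sigma_1\subset\cdots$. We prove that the sequences which occur on $\Co(\Omega)$ with the supremum norm are exactly the increasing sequences of analytic sets with a common positive lower bound. In particular, every dualization can create new eigenvalues. A weighted total variation on an interval shows a similar behavior: it has no eigenvalue, its dual has a continuum of them, and for suitable weights further ones appear after arbitrarily many dualizations. We also show that the min-max values of all these problems agree in every Banach space, whereas the identity $\Sigma_0=\Sigma_1$ for all $J$ characterizes reflexivity.
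\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

Many nonlinear eigenvalue problems, including those of the $p$-Laplacian and of the total variation, come from a Rayleigh quotient $R(u)=J(u)/\norm{u}$ on a real Banach space $\X$, where $J$ is convex and absolutely one-homogeneous. In their work on the quotient $\norm{\nabla u}_{\Lp^\infty}/\norm{u}_\infty$, Bungert and Korolev \cite[Section~1.3]{BK} introduced the dual functional and the dual quotient
\[
 J_*(\mu)=\sup_{J(u)\le1}\pair{\mu}{u},\qquad R_*(\mu)=\frac{\norm{\mu}}{J_*(\mu)},\qquad \mu\in\X^*\setminus\{0\}.
\]
Writing $\Phi$ for the subdifferential of the norm, the primal and the dual eigenvalue problem are
\begin{equation}\label{eq:problems}
 \lambda\Phi(u)\cap\partial J(u)\ne\emptyset
 \qquad\text{and}\qquad
 \Phi(\mu)\cap\lambda\,\partial J_*(\mu)\ne\emptyset .
\end{equation}
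They proved that a minimizer of $R$ gives a minimizer of $R_*$ with the same value, and observed that the two problems are equivalent if $\X$ is reflexive. This duality has since been developed in finite dimensions by Tudisco and Zhang \cite{TZ}, for Fenchel conjugates by Laubmann, Friedrich and Tenbrinck \cite{LFT}, and for several notions of critical point in reflexive spaces by Zhang \cite{Zhang}.

The application in \cite{BK}, however, takes place in a space which is not reflexive. It is the space $\Co(\Omega)$ of continuous functions vanishing on the boundary of a bounded domain $\Omega\subset\R^n$, with the supremum norm. In such a space the dual of the dual problem is a new problem on $\X^{**}$, which can be dualized again. Let $\Sigma_m(J)$ denote the set of eigenvalues after $m$ dualizations. Two questions arise.
\begin{enumerate}
 \item Which relations between the sets $\Sigma_m(J)$ hold without reflexivity?
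 \item Is there a number of dualizations after which no new eigenvalues can appear?
\end{enumerate}
We answer both for \emph{admissible} functionals. By this we mean convex, absolutely one-homogeneous and lower semicontinuous functionals $J:\X\to[0,\infty]$ which are finite at some $u\neq0$ and satisfy $J\ge c\norm{\cdot}$ for some $c>0$. The \textbf{main contributions} can be summarized as follows.
\begin{itemize}
 \item We characterize the sequences $(\Sigma_m(J))_{m\ge0}$ which occur on $\Co(\Omega)$. They are the sequences of analytic sets with
 \[
  \Sigma_0\subset\Sigma_1\subset\Sigma_2\subset\dots\subset[c,\infty)\quad\text{for some }c>0.
 \]
 If nonseparable spaces are allowed, analyticity is not needed. Thus inclusion is the only relation, and the answer to the second question is no (Theorem~\ref{thm:main}).
 \item As a tool, we construct for every $r$ an operator whose $m$-th adjoint attains its norm if and only if $m\ge r$ (Proposition~\ref{prop:operators}).
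 \item We show that min-max values are invariant under dualization in every Banach space, and that $\Sigma_0(J)=\Sigma_1(J)$ holds for all admissible $J$ only in reflexive spaces (Proposition~\ref{prop:minmax} and Theorem~\ref{thm:reflexive}).
 \item For the weighted total variation $\int_0^1(1+\delta x)\dd\abs{Du}$ on $\Co((0,1))$ with $0<\delta\le1$, we prove that $\Sigma_0$ is empty, that $\Sigma_1$ contains an interval, and that $2d\in\Sigma_{2d+1}\setminus\Sigma_{2d}$ for all integers $1\le d<1+1/\delta$ (Theorem~\ref{thm:tv}).
\end{itemize}
These examples limit the abstract duality. For the Lipschitz constant itself all the sets $\Sigma_m$ coincide, because its sublevel sets are compact (Proposition~\ref{prop:compact}).

The remainder of this section sets up the iterated problems and collects standard facts. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:reflexive} concerns reflexivity, Section~\ref{sec:tv} treats the total variation, and Section~\ref{sec:outlook} lists open questions.

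\subsection{Iterated Dual Problems}

Let $\X_0=\X$ and $\X_{m+1}=\X_m^*$. We regard $\X_m$ as a subspace of $\X_{m+2}$, and write $B_V$ for the closed unit ball of a space $V$.

\begin{definition}[Iterated spectra]
For admissible $J$ let $J_0=J$ and
\[
 J_{m+1}(\xi)=\sup\{\pair{\xi}{v}\st v\in\X_m,\ J_m(v)\le1\},\qquad \xi\in\X_{m+1}.
\]
A number $\lambda>0$ belongs to $\Sigma_m(J)$ if there is $v\in\X_m\setminus\{0\}$, called an eigenvector, with
\[
 \lambda^{(-1)^m}\Phi(v)\cap\partial J_m(v)\ne\emptyset.
\]
\end{definition}

For $m=0,1$ these are the problems \eqref{eq:problems}. The functional $J_m$ is admissible for even $m$ and is a continuous seminorm for odd $m$. By homogeneity,
\begin{align*}
 \Phi(v)&=\{\xi\st\norm{\xi}\le1,\ \pair{\xi}{v}=\norm{v}\},\\
 \partial J_m(v)&=\{\xi\st J_{m+1}(\xi)\le1,\ \pair{\xi}{v}=J_m(v)\}.
\end{align*}
It is convenient to work with the sets
\[
 A_m(\lambda)=\big\{v\in\X_m\st\norm{v}\le1,\ J_m(v)\le\lambda^{(-1)^m}\big\}.
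\]

\begin{lemma}\label{lem:basic}
Let $J\ge c\norm{\cdot}$ be admissible, where $c>0$.
\begin{enumerate}
 \item[(a)] We have $\lambda\in\Sigma_m(J)$ if and only if $\pair{\xi}{v}=1$ for some $v\in A_m(\lambda)$ and $\xi\in A_{m+1}(\lambda)$. Every such $v$ is an eigenvector.
 \item[(b)] $A_{m+2}(\lambda)$ is the weak$^*$ closure of $A_m(\lambda)$ in $\X_{m+2}$.
 \item[(c)] $\Sigma_m(J)\subset\Sigma_{m+1}(J)\subset[c,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=\lambda^{(-1)^m}$.

(a) If $\norm v=1$, $\xi\in\Phi(v)$ and $t\xi\in\partial J_m(v)$, then $\pair\xi v=1$, $J_m(v)=t$ and $J_{m+1}(\xi)\le1/t$. Conversely, a pair as in (a) satisfies $\xi\in\Phi(v)$, $J_{m+1}(t\xi)\le1$ and $t=\pair{t\xi}{v}\le J_m(v)\le t$.

(b) Let $B=B_{\X_m}$ and $K=\{J_m\le t\}$. By the bipolar theorem, $A_{m+2}(\lambda)$ is the intersection of the weak$^*$ closures of $B$ and $K$, so it contains the weak$^*$ closure of $B\cap K$. Conversely, let $U$ be a convex weak$^*$ neighborhood of a point of $A_{m+2}(\lambda)$. Then $0$ lies in the weak closure of the convex set $(U\cap K)-(U\cap B)$, and hence in its norm closure. For every $\eps>0$ we thus find $v\in U\cap K$ with $\norm v\le1+\eps$. The point $v/(1+\eps)$ lies in $B\cap K$ and within distance $\eps$ of $U$. As $U$ and $\eps$ are arbitrary, (b) follows.

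(c) The first inclusion follows from (a) and $A_m(\lambda)\subset A_{m+2}(\lambda)$. For the second, note that the elements of $A_0(\lambda)$, and by (b) those of every $A_{2j}(\lambda)$, have norm at most $\lambda/c$.
\end{proof}

The condition in (a) can be expressed in $\X$ and $\X^*$ alone. Let $\N=\{1,2,\dots\}$ and let $[\N]^m$ be the set of tuples $k=(k_1<\dots<k_m)$ in $\N$. We split such a tuple into the two interlacing parts
\[
 k'=(\dots,k_{m-2},k_m),\qquad k''=(\dots,k_{m-3},k_{m-1}).
\]
The next statement iterates the argument behind Grothendieck's double limit criterion \cite{Gro}.

\begin{proposition}[Interlacing criterion]\label{prop:interlace}
Let $A_0\subset\X$ and $A_1\subset\X^*$ be nonempty bounded sets with $\pair\mu u\le1$ on $A_1\times A_0$, and let $A_{j+2}$ be the weak$^*$ closure of $A_j$ in $\X_{j+2}$. For $m\ge1$, the pairing takes the value $1$ on $A_{m+1}\times A_m$ if and only if there are families $u_s\in A_0$ and $\mu_t\in A_1$, indexed by tuples, with
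\begin{equation}\label{eq:interlace}
 \pair{\mu_{k''}}{u_{k'}}\ge1-\frac1{k_1}\qquad\text{for all }k\in[\N]^m.
\end{equation}
\end{proposition}

\begin{proof}
For $1\le j\le m$ let $(P_j)$ be the statement that there are families $v_s\in A_{m-j}$ and $\xi_t\in A_{m-j+1}$ with $\pair{\xi_{k''}}{v_{k'}}>1-1/k_1$ for all $k\in[\N]^j$.

If the value $1$ is taken, then approximating the element of $A_{m+1}$ from $A_{m-1}$ gives $(P_1)$. Assume $(P_j)$ with $j<m$. Given $t$ and an integer $i$, only finitely many $k\in[\N]^j$ satisfy $k''=t$ and $k_j<i$. Since $\xi_t$ is in the weak$^*$ closure of $A_{m-j-1}$, some $\xi_{(t,i)}\in A_{m-j-1}$ satisfies the strict inequalities for all these $k$. As $(k,i)'=(k'',i)$ and $(k,i)''=k'$, this is $(P_{j+1})$ with the roles of the families exchanged. Finally, $(P_m)$ implies \eqref{eq:interlace}.

For the converse we use non-strict inequalities. Taking for $\xi_t$ a weak$^*$ cluster point of $\xi_{(t,i)}$ in the bidual as $i\to\infty$ leads from $(P_{j+1})$ to $(P_j)$. The same step leads from $(P_1)$ to a pair in $A_{m+1}\times A_m$ with pairing at least $1$. The upper bound $1$ is preserved under weak$^*$ closures, so equality holds.
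\end{proof}

By Lemma~\ref{lem:basic}, the criterion with $A_j=A_j(\lambda)$ describes $\Sigma_m(J)$. It also applies to an operator $T:Y\to Z$ of norm one, with $A_0=T(B_Y)$ and $A_1=B_{Z^*}$. Write $T^{(m)}$ for the $m$-th adjoint. By Goldstine's theorem, $A_{2j}$ is the image of the unit ball under $T^{(2j)}$ and $A_{2j+1}$ is the whole unit ball. Hence the pairing takes the value $1$ on $A_{m+1}\times A_m$ if and only if $T^{(m)}$ attains its norm.

\subsection{Seminorms, Vector-Valued Functions, and Analytic Sets}

For a continuous seminorm $q$ on a Banach space $V$ let $q^{**}(z)=\sup\{\pair z\eta\st\eta\in V^*,\ \eta\le q\}$ for $z\in V^{**}$. One can always write $q=\norm{L\,\cdot}$ with a bounded operator $L$ into a Banach space. For every such $L$, the Hahn--Banach theorem gives
\begin{equation}\label{eq:bidual}
 q^{**}(z)=\norm{L^{**}z}.
\end{equation}
The map $q\mapsto q^{**}$ is monotone. By \eqref{eq:bidual} it commutes with finite sums, finite maxima and restriction to closed subspaces. Recall also that the dual of an $\ell^2$-sum of Banach spaces is the $\ell^2$-sum of the duals.

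If $W$ is separable, every functional of norm at most one on $\Lp^2(\R;W)$ has the form $u\mapsto\int\pair{g(x)}{u(x)}\dd x$, where $g:\R\to W^*$ is weak$^*$ measurable and $\int\norm{g(x)}^2\dd x\le1$, see \cite[Section~1.5]{CM}.

A subset of $\R$ is \emph{analytic} if it is a continuous image of a Polish space. Every nonempty analytic set is a continuous image of $\N^\N$. The analytic sets include the Borel sets and are stable under countable intersections \cite[Section~14]{Kechris}.

\section{Characterization of the Iterated Spectra}\label{sec:main}

\subsection{Main Result}

We first state the theorem and discuss it. Its proof is completed in Section~\ref{sec:assembly}.

\begin{theorem}[Iterated spectra]\label{thm:main}
Let $\Omega\subset\R^n$ be a bounded domain and let $S_0,S_1,\ldots\subset(0,\infty)$. The following are equivalent.
\begin{enumerate}
 \item[(i)] Some admissible $J$ on $(\Co(\Omega),\norm\cdot_\infty)$ satisfies $\Sigma_m(J)=S_m$ for all $m$.
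 \item[(ii)] Some admissible $J$ with dense domain in a separable Banach space satisfies $\Sigma_m(J)=S_m$ for all $m$.
 \item[(iii)] The sets $S_m$ are analytic, and $S_0\subset S_1\subset\dots\subset[c,\infty)$ for some $c>0$.
\end{enumerate}
If (iii) holds and $\bigcup_mS_m$ has a largest element $\Lambda$ which belongs to $S_0$, then $J$ in (i) can be chosen to be a norm with $c\norm\cdot_\infty\le J\le\Lambda\norm\cdot_\infty$. Statements (ii) and (iii) remain equivalent if both separability and analyticity are dropped.
\end{theorem}

In (i) the domain of $J$ is not required to be dense. The second assertion shows that the phenomenon also occurs for small perturbations of the supremum norm. The following is a special case.

\begin{corollary}
For every $r\ge1$ and $\eps>0$ there is a norm $J$ on $\Co(\Omega)$ with $\norm\cdot_\infty\le J\le(1+\eps)\norm\cdot_\infty$ such that $\Sigma_m(J)=\{1+\eps\}$ for $m<r$ and $\Sigma_m(J)=[1,1+\eps]$ for $m\ge r$.
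\end{corollary}

\begin{remark}[Earlier work]
Besides the duality theorems of \cite{BK,TZ,LFT,Zhang}, two lines of research are close to Theorem~\ref{thm:main}. Kaufman \cite{Kaufman} realized bounded analytic sets as point spectra of linear operators on separable Banach spaces, which is a linear counterpart of prescribing $\Sigma_0$ alone. That first and second adjoints attain their norms more often than operators do goes back to Lindenstrauss \cite{Lin} and Zizler \cite{Zizler}. We do not know of an earlier separation of all orders as in Proposition~\ref{prop:operators}.

Two ideas in the proof are borrowed. Interlacing tuples are a known way of detecting nonreflexivity, see Kalton \cite{Kalton}. The way in which we exclude unwanted eigenvalues imitates the virial theorem for Schr\"odinger operators \cite{Weidmann}.
\end{remark}

The main difficulty is to exclude unwanted eigenvalues in all higher duals at once. We do this with a construction which commutes with passing to the bidual and forces every eigenvector to come from a norm-attaining vector of a given operator.

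\subsection{Norm Attainment of Iterated Adjoints}

The next lemma says that $m$ interlacing indices cannot produce $m+1$ interlacing quantities tending to infinity.

\begin{lemma}\label{lem:short}
Let $m\ge1$. For each $l\in[\N]^m$ let $\Prob_l$ be the law of a real random vector $(k_1,\dots,k_{m+1})$. Assume that for each $j\le m$ the law of $k_j$ is unchanged when only $l_j$ is changed. Then it is impossible that for every $M\ge1$
\[
 \Prob_l(M<k_1\le k_2\le\dots\le k_{m+1})\to1\quad\text{as }l_1\to\infty,\text{ uniformly in }l_2,\dots,l_m.
\]
\end{lemma}

\begin{proof}
Suppose that this convergence holds. Choose $L$ such that the vector is nondecreasing with probability at least $1-\frac1{2m}$ whenever $l_1>L$. For $N\ge L$ and $1\le j\le m+1$ put
\[
 l^{j}=(L+1,\dots,L+j-1,\ N+j,\dots,N+m)\in[\N]^m .
\]
The tuples $l^j$ and $l^{j+1}$ differ only in entry $j$. Therefore
\[
 \Prob_{l^{j+1}}(k_{j+1}\le M)\le\Prob_{l^{j+1}}(k_j\le M)+\tfrac1{2m}=\Prob_{l^j}(k_j\le M)+\tfrac1{2m}.
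\]
Summing over $j$ gives $\Prob_{l^{m+1}}(k_{m+1}\le M)\le\Prob_{l^1}(k_1\le M)+\frac12$. The tuple $l^{m+1}$ depends on neither $N$ nor $M$. Letting $N\to\infty$ and then $M\to\infty$, we obtain $1\le\frac12$.
\end{proof}

\begin{proposition}\label{prop:operators}
For every $r\ge0$ there is an operator $T_r$ of norm one between separable Banach spaces such that $T_r^{(m)}$ attains its norm if and only if $m\ge r$.
\end{proposition}

\begin{proof}
Norm attainment passes from an operator to its adjoint, so only the orders $r$ and $r-1$ matter. Let $T_0$ be the identity on $\R$. For $r\ge1$ let $I'=\{k'\st k\in[\N]^r\}$ and $I''=\{k''\st k\in[\N]^r\}$. Define $\kappa$ on $I'\times I''$ by
\[
 \kappa(k',k'')=1-\frac1{k_1}\quad\text{for }k\in[\N]^r,
\]
and by $\kappa=0$ at all other pairs. The largest entry of $k$ belongs to $k'$, so each function $\kappa(s,\cdot)$ has finite support. Hence $T_re_s=\kappa(s,\cdot)$ defines an operator $T_r:\ell^1(I')\to c_0(I'')$ of norm one. The families $T_re_s$ and $e_t\in\ell^1(I'')$ satisfy \eqref{eq:interlace} for $m=r$. Thus $T_r^{(r)}$ attains its norm.

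The functional $T_1y=\sum_i(1-1/i)y_i$ does not attain its norm on $\ell^1$. Let $m=r-1\ge1$ and suppose that $T_r^{(m)}$ attains its norm. Proposition~\ref{prop:interlace} gives families in the unit balls of $\ell^1(I')$ and $\ell^1(I'')$ with
\[
 \sum_{s,t}\kappa(s,t)\,y_{l'}(s)\,\mu_{l''}(t)\ge1-\frac1{l_1}\qquad\text{for all }l\in[\N]^m.
\]
As $\kappa\ge0$, we may take absolute values and add mass, so that all members are probability vectors. Given $l$, draw $s$ from $y_{l'}$ and $t$ from $\mu_{l''}$ independently. Write their entries alternately, ending with the last entry of $s$, to get a random vector $(k_1,\dots,k_{m+1})$. Since $r$ and $m$ have opposite parity, the law of $k_j$ depends only on the $l_i$ with $i-j$ odd. Outside the event $\{M<k_1<\dots<k_{m+1}\}$ we have $1-\kappa(s,t)\ge1/M$. By Markov's inequality this event has probability at least $1-M/l_1$, which contradicts Lemma~\ref{lem:short}.
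\end{proof}

\subsection{From Operators to Eigenvalue Problems}

This subsection is devoted to the following statement.

\begin{proposition}\label{prop:block}
Let $S\subset[c,C]$ be a nonempty analytic set, where $0<c\le C<\infty$, and let $T:Y\to Z$ be an operator of norm one with $Y$ separable. Then there are a separable Banach space and an equivalent norm $J\ge c\norm\cdot$ on it such that, for every $m\geq0$,
\[
 \Sigma_m(J)=\begin{cases}S&\text{if $T^{(m)}$ attains its norm,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
\end{proposition}

The lemmas below do not assume that $Y$ is separable, since we shall apply them to all even adjoints of $T$.

We begin by encoding $S$. Let $\theta_0:\N^\N\to S$ be continuous and onto. Let $F$ be the set of sequences $\alpha=(\gamma_j,b_j)_{j\ge1}$ in $\N\times\Z$ with
\[
 b_j\le2^j\log\theta_0(\gamma)\le b_j+1\qquad\text{for all }j,
\]
and put $\theta(\alpha)=\theta_0(\gamma)$. Then $F$ is closed in $(\N\times\Z)^\N$ and $\theta(F)=S$. Let $I$ be the countable set of finite sequences in $\N\times\Z$, let $\alpha|j$ be the initial segment of length $j$, and define the unit vectors
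\[
 \omega_\alpha=\sum_{j\ge1}2^{-j/2}e_{\alpha|j}\in\ell^2(I),\qquad\alpha\in F.
\]
If the longest common initial segment of $\alpha$ and $\beta$ has length $j\in\{0,1,\dots,\infty\}$, then
\begin{equation}\label{eq:omega}
 \pair{\omega_\alpha}{\omega_\beta}=1-2^{-j}\le\frac{\theta(\alpha)}{\theta(\beta)}.
\end{equation}
The inequality is trivial for $j=0$, and for $j\ge1$ the quotient is at least $\exp(-2^{-j})$. The identity gives $\norm{\omega_\alpha-\omega_\beta}^2=2^{1-j}$. Consequently $\Gamma=\{\omega_\alpha\st\alpha\in F\}$ is closed, and every continuous curve in $\Gamma$ is constant.

Let $V=\ell^2(I;Y)$. We denote the norms of $V$ and of its duals by $\abs\cdot$. For $v\in V$ and $\omega\in\ell^2(I)$ put $\rho(v)=(\norm{v_i})_{i\in I}\in\ell^2(I)$ and $\omega\cdot v=\sum_i\omega_iv_i\in Y$. Define
\begin{equation}\label{eq:hp}
 h(v)=\sup_{\alpha\in F}\norm{T(\omega_\alpha\cdot v)},\qquad
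 p(v)=\max\Big\{c\abs v,\ \sup_{\alpha\in F}\theta(\alpha)\norm{\omega_\alpha\cdot v}\Big\}.
\end{equation}
These seminorms satisfy $h\le\abs\cdot$ and $c\abs\cdot\le p\le C\abs\cdot$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
 \item[(a)] On $V^{**}=\ell^2(I;Y^{**})$, the seminorms $h^{**}$ and $p^{**}$ are given by \eqref{eq:hp} with $T^{**}$ in place of $T$.
 \item[(b)] If $h(v)=\abs v=1$, then $T$ attains its norm, and there is $\alpha\in F$ with $\rho(v)=\omega_\alpha$ and $p(v)=\theta(\alpha)$.
 \item[(c)] If some $\eta\in V^*$ satisfies $\eta\le h$ and $\abs\eta=1$, then $T^*$ attains its norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity it suffices to consider vectors supported in a finite set $I_0\subset I$. The restrictions of $\omega_\alpha$ and $\theta(\alpha)\omega_\alpha$ to $I_0$ form bounded subsets of $\R^{I_0}$. Up to an error $\eps\abs v$, we may therefore replace $F$ by one finite subset, both on $Y^{I_0}$ and on $(Y^{**})^{I_0}$. For finite maxima the claim follows from \eqref{eq:bidual}. Now let $\eps\to0$.

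(b) For every $\beta\in F$,
\[
 \norm{T(\omega_\beta\cdot v)}\le\norm{\omega_\beta\cdot v}\le\pair{\omega_\beta}{\rho(v)}=1-\tfrac12\norm{\omega_\beta-\rho(v)}^2.
\]
Along a maximizing sequence for $h(v)$, the vectors $\omega_\beta$ thus converge to $\rho(v)$. Since $\Gamma$ is closed, $\rho(v)=\omega_\alpha$ for some $\alpha$, and in the limit $\norm{T(\omega_\alpha\cdot v)}=\norm{\omega_\alpha\cdot v}=1$. By \eqref{eq:omega} we have $\theta(\beta)\norm{\omega_\beta\cdot v}\le\theta(\alpha)$ for all $\beta$, with equality for $\beta=\alpha$. Hence $p(v)=\theta(\alpha)$.

(c) Choose $z\in V^{**}$ with $\abs z=\pair z\eta=1$. Then $h^{**}(z)=1$, so $\rho(z)=\omega_\alpha$ for some $\alpha$ by (a) and (b). On the convex set $G=\{v\in V\st\rho(v)\le\omega_\alpha\text{ coordinatewise}\}$ we have
\[
 \sup_{v\in G}\pair\eta v=\sum_i(\omega_\alpha)_i\norm{\eta_i}\ge\pair z\eta=1.
\]
Let $v\in G$ and $\beta\in F$, and let $j$ be as in \eqref{eq:omega}. Then $\omega_\beta\cdot v$ is the sum of the first $j$ terms of $\omega_\alpha\cdot v$. Thus $\norm{T(\omega_\beta\cdot v)}$ is bounded both by $1-2^{-j}$ and by $\norm{T(\omega_\alpha\cdot v)}+2^{-j}$. Adding the two bounds and taking the supremum over $\beta$ yields
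\[
 \norm{T(\omega_\alpha\cdot v)}\ge2h(v)-1\ge2\pair\eta v-1\qquad\text{for }v\in G.
\]
The function $\pair\zeta{T(\omega_\alpha\cdot v)}-2\pair\eta v$ is affine in $v\in G$, and affine and continuous in $\zeta$ on the weak$^*$ compact set $B_{Z^*}$. By the minimax theorem \cite{Fan}, a single $\zeta\in B_{Z^*}$ satisfies $\pair{T^*\zeta}{\omega_\alpha\cdot v}\ge2\pair\eta v-1$ for all $v\in G$. As $\norm{\omega_\alpha\cdot v}\le1$ on $G$, we get $\norm{T^*\zeta}=1$.
\end{proof}

Next we introduce a variable in which functions can be translated.

\begin{definition}[Band-limited space]
A \emph{band-limited space over $V$} is a nonzero closed subspace $E\subset\Lp^2(\R;V)$ which consists of continuously differentiable functions, and on which $Du=u'$ defines a bounded operator $D:E\to E$.
\end{definition}

In such a space $\abs{u(x)}^2\le2\norm u_{\Lp^2}\norm{u'}_{\Lp^2}$, so the evaluations $Q_xu=u(x)$ are uniformly bounded. Applying this to $D^ju$ shows that the Taylor series of $u$ converges to $u$ everywhere. Thus $u$ is real analytic and $e^{sD}u=u(\cdot+s)$. With $a(x)=\frac12+\frac14\tanh x$ we define
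\begin{equation}\label{eq:norms}
 \norm u^2=\int_\R\Big[(1-a(x))\abs{u(x)}^2+a(x)\,h(u(x))^2\Big]\dd x,\qquad
 J(u)^2=\int_\R p(u(x))^2\dd x.
\end{equation}
Both norms are equivalent to the $\Lp^2$-norm, and $J(u)\ge c\norm u_{\Lp^2}\ge c\norm u$. We study $J$ on the Banach space $(E,\norm\cdot)$.

\begin{lemma}[Passage to the bidual]\label{lem:E}
The map $z\mapsto\hat z$, where $\hat z(x)=Q_x^{**}z$, identifies $E^{**}$ with a band-limited space over $V^{**}$. Under this identification, the biduals of $\norm\cdot_{\Lp^2}$, $\norm\cdot$ and $J$ are given by the same formulas with $T^{**}$ in place of $T$.
\end{lemma}

\begin{proof}
We have $\hat z(x)=Q_0^{**}e^{xD^{**}}z$. Hence $\hat z$ is smooth, and its derivative corresponds to $D^{**}z$.

Let $N$ be one of the three norms and write $N(u)^2=\int g(x,u(x))\dd x$. For a continuously differentiable $u$, the function $x\mapsto g(x,u(x))$ is locally Lipschitz, and its derivative is bounded by $C_1(\abs u^2+\abs{u'}^2)$ with $C_1$ depending only on $C$. If $u,u'\in\Lp^2$, the Riemann sums $N_\eps(u)^2=\eps\sum_{j\in\Z}g(\eps j,u(\eps j))$ therefore satisfy
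\begin{equation}\label{eq:riemann}
 \big|N_\eps(u)^2-N(u)^2\big|\le C_1\eps\int_\R\big(\abs u^2+\abs{u'}^2\big)\dd x.
\end{equation}
On $E$ the right-hand side is at most $C_2\eps N(u)^2$. By monotonicity, $N_\eps^{**}(z)\to N^{**}(z)$ as $\eps\to0$.

Now $N_\eps=\norm{L\,\cdot}$ for a bounded operator $L$ into an $\ell^2$-sum, whose $j$-th component is $Q_{\eps j}$ followed by an operator representing the norm $(\eps g(\eps j,\cdot))^{1/2}$ on $V$. Let $\tilde g$ be the integrand formed with $T^{**}$. By \eqref{eq:bidual} and Lemma~\ref{lem:V}(a),
\[
 N^{**}(z)^2=\lim_{\eps\to0}\ \eps\sum_{j\in\Z}\tilde g(\eps j,\hat z(\eps j)).
\]
Restricting these sums to bounded intervals shows that $\hat z\in\Lp^2$. The same argument for $D^{**}z$ gives $\hat z'\in\Lp^2$. So \eqref{eq:riemann} applies in $V^{**}$, and the limit equals $\int\tilde g(x,\hat z(x))\dd x$. In particular, $z\mapsto\hat z$ is an isomorphism onto a closed subspace of $\Lp^2(\R;V^{**})$, on which differentiation acts as $D^{**}$.
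\end{proof}

\begin{lemma}[Necessary conditions]\label{lem:virial}
Let $E$ be a band-limited space over $V$, with the norms \eqref{eq:norms}.
\begin{enumerate}
 \item[(a)] Every eigenvector $u\in E$ satisfies $h(u(x))=\abs{u(x)}$ for all $x$, and hence $\norm u=\norm u_{\Lp^2}$.
 \item[(b)] $\Sigma_0(J)\subset S$. If $\Sigma_0(J)\ne\emptyset$, then $T$ attains its norm.
 \item[(c)] If $\Sigma_1(J)\ne\emptyset$, then $T^*$ attains its norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu\in\Phi(u)$ and $\lambda\mu\in\partial J(u)$, and consider the smooth curve $u_s=e^{sD}u$. The value $J(u_s)$ is constant, while
\[
 \norm{u_s}^2=\norm u_{\Lp^2}^2-\int_\R a(x-s)\big(\abs{u(x)}^2-h(u(x))^2\big)\dd x
\]
is differentiable in $s$. The functions $J(u_s)-\lambda\pair\mu{u_s}$ and $\norm{u_s}-\pair\mu{u_s}$ are nonnegative and vanish at $s=0$, so their derivatives vanish there. The first gives $\pair\mu{Du}=0$, and then the second gives
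\[
 \int_\R a'(x)\big(\abs{u(x)}^2-h(u(x))^2\big)\dd x=0.
\]
Since $a'>0$ and the bracket is continuous and nonnegative, it vanishes identically.

(b) Let $u$ be an eigenvector with eigenvalue $\lambda$. By (a) and Lemma~\ref{lem:V}(b), $T$ attains its norm and $\rho(u(x))/\abs{u(x)}\in\Gamma$ wherever $u(x)\ne0$. On an interval without zeros of $u$, this continuous curve has a constant value $\omega_\alpha$. All coordinates of $u$ outside $\{\alpha|j\st j\ge1\}$ vanish on that interval, and by analyticity on $\R$. The only element of $\Gamma$ supported in this set is $\omega_\alpha$. Lemma~\ref{lem:V}(b) now gives $p(u(x))=\theta(\alpha)\abs{u(x)}$ for all $x$. Therefore $\lambda=J(u)/\norm u=\theta(\alpha)\in S$.

(c) Let $\mu\in A_1(\lambda)$ and $z\in A_2(\lambda)$ with $\pair z\mu=1$. As $\mu\in A_3(\lambda)$, the element $z$ is an eigenvector in $E^{**}$. By Lemma~\ref{lem:E} we may apply (a) to it, and get $\norm{\hat z}_{\Lp^2}=\norm z=1$. Goldstine's theorem for the $\Lp^2$-norm provides $u_i\in E$ with $\norm{u_i}_{\Lp^2}\le1$ and $\pair\mu{u_i}\to1$.

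Write $h=\norm{L\,\cdot}$ with a contraction $L:V\to W$. Let $V_0\subset V$ be a separable closed subspace containing the values of all $u_i$, let $W_0$ be the closure of $LV_0$, and let $L_0:V_0\to W_0$ be the restriction of $L$. The map $u\mapsto(\sqrt{1-a}\,u,\sqrt a\,L_0u)$ embeds the span of the $u_i$, with the norm $\norm\cdot$, isometrically into $\Lp^2(\R;V_0\oplus_2W_0)$. Extending $\mu$ by the Hahn--Banach theorem, we find weak$^*$ measurable $g_1:\R\to V_0^*$ and $g_2:\R\to W_0^*$ with $\int(\norm{g_1}^2+\norm{g_2}^2)\dd x\le1$ and
\[
 \pair\mu{u_i}=\int_\R\pair{\sqrt{1-a}\,g_1+\sqrt a\,L_0^*g_2}{u_i}\dd x .
\]
Letting $i\to\infty$ and using the Cauchy--Schwarz inequality twice,
\begin{align*}
 1&\le\int_\R\big(\sqrt{1-a}\,\norm{g_1}+\sqrt a\,\norm{L_0^*g_2}\big)^2\dd x\\
 &\le\int_\R\big(\norm{g_1}^2+\norm{L_0^*g_2}^2\big)\dd x
 \le\int_\R\big(\norm{g_1}^2+\norm{g_2}^2\big)\dd x\le1.
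\end{align*}
So equality holds throughout. At some point $x$, the vector $(\norm{g_1},\norm{L_0^*g_2})$ is then a nonzero multiple of $(\sqrt{1-a},\sqrt a)$, and $\norm{L_0^*g_2}=\norm{g_2}>0$. Extend $g_2(x)/\norm{g_2(x)}$ to a functional of norm one on $W$ and compose it with $L$. The result $\eta\in V^*$ satisfies $\eta\le h$ and $\abs\eta=1$, so Lemma~\ref{lem:V}(c) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $E$ be the closed span in $\Lp^2(\R;V)$ of the functions $f(x)v$, where $v\in V$ and the Fourier transform of $f\in\Lp^2(\R)$ is supported in $[-1,1]$. This space is separable. Choose a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Every $u\in E$ satisfies $u=\varphi*u$, so $u$ is smooth and $\norm{u'}_{\Lp^2}\le\norm{\varphi'}_{\Lp^1}\norm u_{\Lp^2}$. Differentiation preserves the generating functions, so $E$ is band-limited. We give it the norms \eqref{eq:norms}.

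By Lemma~\ref{lem:E} and induction, the problem of order $2j$ has the same form with $T^{(2j)}$ in place of $T$. Lemma~\ref{lem:virial} shows that $\Sigma_m(J)=\emptyset$ unless $T^{(m)}$ attains its norm. It also gives $\Sigma_m(J)\subset S$ for even $m$, and hence for all $m$ by Lemma~\ref{lem:basic}(c).

For the converse fix $\alpha\in F$ and a function $f$ as above with $\norm f_{\Lp^2}=1$. For $y\in B_Y$ and $\zeta\in B_{Z^*}$ define
\[
 u_y(x)=f(x)\big((\omega_\alpha)_i\,y\big)_{i\in I},\qquad
 \pair{\mu_\zeta}{u}=\int_\R f(x)\pair\zeta{T(\omega_\alpha\cdot u(x))}\dd x.
\]
Then $\norm{u_y}\le1$, and $J(u_y)\le\theta(\alpha)$ by \eqref{eq:omega}. Since $\norm{T(\omega_\alpha\cdot v)}\le\min\{h(v),p(v)/\theta(\alpha)\}$, we also have $\norm{\mu_\zeta}\le1$ and $J_1(\mu_\zeta)\le1/\theta(\alpha)$. Thus
\[
 u_y\in A_0(\theta(\alpha)),\qquad\mu_\zeta\in A_1(\theta(\alpha)),\qquad\pair{\mu_\zeta}{u_y}=\pair\zeta{Ty}.
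\]
If $T$ attains its norm, this shows $\theta(\alpha)\in\Sigma_0(J)$. If $T^{(m)}$ attains its norm with $m\ge1$, it transfers the families of Proposition~\ref{prop:interlace} from $T$ to $J$, and so $\theta(\alpha)\in\Sigma_m(J)$.
\end{proof}

\subsection{Sums, Extensions, and Proof of the Main Result}\label{sec:assembly}

Three operations allow us to combine these problems and to move them to $\Co(\Omega)$.

\begin{lemma}\label{lem:operations}
The following hold for all $m\ge0$.
\begin{enumerate}
 \item[(a)] Let $J^i\ge c\norm\cdot$ be equivalent norms on Banach spaces $\X^i$, with a common $c>0$. On the $\ell^2$-sum of these spaces, $J(u)=(\sum_iJ^i(u_i)^2)^{1/2}$ is admissible with dense domain, and $\Sigma_m(J)=\bigcup_i\Sigma_m(J^i)$.
 \item[(b)] If $\X$ is a closed subspace of a Banach space, then extending an admissible $J$ on $\X$ by $+\infty$ does not change $\Sigma_m(J)$.
 \item[(c)] Let $J\ge c\norm\cdot$ be admissible and $\Lambda\ge c>0$. Let $\tilde J$ be the norm whose unit ball is the closed convex hull of $\{J\le1\}\cup\Lambda^{-1}B_\X$. Then $c\norm\cdot\le\tilde J\le\Lambda\norm\cdot$ and
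 \[
  \Sigma_m(J)\cap(0,\Lambda]\subset\Sigma_m(\tilde J)\subset\big(\Sigma_m(J)\cap(0,\Lambda)\big)\cup\{\Lambda\}.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functional $J$ is a supremum of continuous seminorms and is finite on finitely supported vectors. By induction, $\X_m$ and $J_m$ are the $\ell^2$-sums of the $\X^i_m$ and $J^i_m$. So an eigenvalue of a summand is an eigenvalue of the sum. Conversely, let $v,\xi$ be as in Lemma~\ref{lem:basic}(a) and put $t=\lambda^{(-1)^m}$. Each term $\pair{\xi_i}{v_i}$ is at most
\[
 \tfrac12\big(\norm{v_i}^2+\norm{\xi_i}^2\big)\qquad\text{and at most}\qquad\tfrac12\big(t^{-2}J^i_m(v_i)^2+t^2J^i_{m+1}(\xi_i)^2\big).
\]
The terms sum to $1$ and both bounds sum to at most $1$. Hence $\norm{v_i}$, $\norm{\xi_i}$, $J^i_m(v_i)/t$ and $tJ^i_{m+1}(\xi_i)$ all equal $\pair{\xi_i}{v_i}^{1/2}$. Normalizing a nonzero component shows $\lambda\in\Sigma_m(J^i)$.

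(b) The set $A_0(\lambda)$ is unchanged. By the Hahn--Banach theorem, restriction to $\X$ maps the new set $A_1(\lambda)$ onto the old one. Apply Lemma~\ref{lem:basic}(a) for $m=0$ and Proposition~\ref{prop:interlace} for $m\ge1$.

(c) The bounds on $\tilde J$ are clear, and $\tilde J_1=\max\{J_1,\Lambda^{-1}\norm\cdot\}$. Let $\tilde A_j(\lambda)$ be the sets belonging to $\tilde J$. We use Lemma~\ref{lem:basic}(a) and (b) throughout. If $\lambda>\Lambda$, the elements of $\tilde A_j(\lambda)$ for odd $j$ have norm at most $\Lambda/\lambda<1$, so $\lambda\notin\Sigma_m(\tilde J)$. If $\lambda\le\Lambda$, then $\tilde A_j(\lambda)=A_j(\lambda)$ for odd $j$ and $\tilde A_j(\lambda)\supset A_j(\lambda)$ for even $j$. This gives the first inclusion.

Finally let $\lambda<\Lambda$, let $j$ be even, and suppose that $v\in\tilde A_j(\lambda)$ and $\xi\in A_{j\pm1}(\lambda)$ have pairing $1$. Taking weak$^*$ closures inductively shows that $\{\tilde J_j\le1\}$ is the closed convex hull of $\{J_j\le1\}\cup\Lambda^{-1}B_{\X_j}$. So $v/\lambda$ is a norm limit of points $t_iv_i+(1-t_i)b_i$ with $t_i\in[0,1]$, $J_j(v_i)\le1$ and $\norm{b_i}\le1/\Lambda$. Their pairing with $\xi$ is at most $t_i/\lambda+(1-t_i)/\Lambda$ and tends to $1/\lambda$. Hence $t_i\to1$ and $v_i\to v/\lambda$. It follows that $v\in A_j(\lambda)$, which proves the second inclusion.
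\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(iii). The inclusions are Lemma~\ref{lem:basic}(c). Since $\X=\Co(\Omega)$ is separable, $B_\X$ with the norm topology and $B_{\X^*}$ with the weak$^*$ topology are Polish spaces, and the pairing is continuous on their product. For $m\ge1$ consider all triples $(\lambda,(u_s),(\mu_t))$, with $\lambda>0$ and countable families in these balls, which satisfy $J(u_s)\le\lambda$, $J_1(\mu_t)\le1/\lambda$ and \eqref{eq:interlace}. By lower semicontinuity they form a closed subset of a Polish space. Its projection onto the first coordinate is $\Sigma_m(J)$ by Proposition~\ref{prop:interlace}, so this set is analytic. For $m=0$ use a single pair with $\pair\mu u=1$.

(iii)$\Rightarrow$(ii). For all $r\ge0$ and $i\in\N$ such that $S_r\cap[c,c+i]$ is nonempty, apply Proposition~\ref{prop:block} to this set and the operator $T_r$. By Lemma~\ref{lem:operations}(a), the sum of these countably many problems satisfies $J\ge c\norm\cdot$ and
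\[
 \Sigma_m(J)=\bigcup_{r\le m}S_r=S_m.
\]
If all $S_r$ are empty, apply Proposition~\ref{prop:block} to $\{c\}$ and the diagonal operator on $\ell^2$ with entries $1-1/i$. None of its adjoints attains its norm.

(ii)$\Rightarrow$(i). By the Banach--Mazur theorem \cite[Section~1.4]{AK}, every separable Banach space embeds isometrically into $\mathrm C([0,1])$. Choose continuous $\pi,\chi:\Omega\to[0,1]$ such that $\chi$ has compact support and $\pi(\{\chi=1\})=[0,1]$. Then $g\mapsto\chi\cdot(g\circ\pi)$ embeds $\mathrm C([0,1])$ isometrically into $\Co(\Omega)$. Now apply Lemma~\ref{lem:operations}(b).

The assertion about norms follows by applying Lemma~\ref{lem:operations}(c) to the functional just constructed. Without separability and analyticity, (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:basic}(c). For the converse, take one summand built from $\{\lambda\}$ and $T_r$ for each pair $(r,\lambda)$ with $\lambda\in S_r$, and treat the empty case as before.
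\end{proof}

\section{Role of Reflexivity}\label{sec:reflexive}

We now separate the parts of the duality which need reflexivity from those which do not. Put $R_m=J_m/\norm\cdot$ for even $m$ and $R_m=\norm\cdot/J_m$ for odd $m$, with values in $(0,\infty]$. The genus of a compact symmetric set $A\subset\X_m\setminus\{0\}$ is the least $j$ for which there is an odd continuous map $A\to\R^j\setminus\{0\}$. The $k$-th min-max value of $R_m$ is the infimum of $\sup_AR_m$ over such sets of genus at least $k$. Duality of min-max values is studied in \cite{TZ} in finite dimensions and in \cite{Zhang} in reflexive spaces. A short argument gives it in general.

\begin{proposition}[Min-max values]\label{prop:minmax}
For every admissible $J$ on a Banach space and every $k\ge1$, the $k$-th min-max value of $R_m$ does not depend on $m$.
\end{proposition}

\begin{proof}
Let $e$ be the even and $o$ the odd one of two consecutive indices. By definition or by the Hahn--Banach theorem, the norm of $\X_e$ is the support function of $B_{\X_o}$, and $J_o$ is the support function of $\{J_e\le1\}$.

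Let $K$ be either of these bounded, symmetric, convex sets, let $q$ be its support function, and let $\eps>0$ be small. Near each unit vector $v$, the inequality $\pair\xi v>q(v)-\eps$ holds with one fixed $\xi\in K$. A partition of unity yields a continuous map $G$ from the unit sphere to $K$ with $\pair{G(v)}v>q(v)-\eps$. Replacing $G(v)$ by $(G(v)-G(-v))/2$ makes it odd.

For $K=B_{\X_o}$, the bound $R_e(v)\le\lambda$ implies $J_o(G(v))\ge(1-\eps)/\lambda$, so $R_o(G(v))\le\lambda/(1-\eps)$. For $K=\{J_e\le1\}$, the bound $R_o(v)\le\lambda$ implies $\norm{G(v)}\ge1/\lambda-\eps$, so $R_e(G(v))\le\lambda/(1-\eps\lambda)$. In both cases $G(v)\ne0$. Odd continuous maps which avoid $0$ do not decrease the genus, and letting $\eps\to0$ proves the claim.
\end{proof}

For eigenvalues, compactness can replace reflexivity.

\begin{proposition}\label{prop:compact}
If $J$ is admissible and $\{J\le1\}$ is weakly compact, then $\Sigma_m(J)=\Sigma_0(J)$ for all $m$.
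\end{proposition}

\begin{proof}
The set $A_0(\lambda)$ is weakly compact, so $A_{2j}(\lambda)=A_0(\lambda)$ for all $j$. Since $\{J\le1\}\subset\{J_{2j}\le1\}$, restriction to $\X$ maps $A_{2j+1}(\lambda)$ into $A_1(\lambda)$. Thus $\Sigma_{2j}(J)\subset\Sigma_0(J)$, and Lemma~\ref{lem:basic}(c) gives the rest.
\end{proof}

By the Arzel\`a--Ascoli theorem, this covers $J(u)=\norm{\nabla u}_{\Lp^\infty}$ on $\Co(\Omega)$. As a condition on the space alone, however, reflexivity cannot be weakened.

\begin{theorem}[Reflexivity is necessary]\label{thm:reflexive}
A Banach space $\X$ is reflexive if and only if $\Sigma_0(J)=\Sigma_1(J)$ for every admissible $J$ on $\X$. If $\X$ is not reflexive, then for every $\eps>0$ there is a norm $J$ with $\norm\cdot\le J\le(1+\eps)\norm\cdot$ and $1\in\Sigma_1(J)\setminus\Sigma_0(J)$.
\end{theorem}

\begin{proof}
The reflexive case, already noted in \cite{BK}, follows from Proposition~\ref{prop:compact}. Otherwise James's theorem \cite{James} gives $\mu\in\X^*$ of norm one which does not attain its norm. We construct a convex set with no point farthest from the origin; compare \cite{MR}.

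Choose $z_i\in B_\X$ with $\frac12\le\pair\mu{z_i}\to1$. This sequence has no weak cluster point. A bounded set which stays away from $0$ and is not relatively weakly compact contains a basic sequence \cite[Theorem~1.5.6]{AK}, so we may assume that $(z_i)$ is basic. Let $K$ be the closed absolutely convex hull of the vectors $x_i=(1-2^{-i})z_i$. The coefficient functionals are continuous, so every $u\in K$ has an expansion $u=\sum_it_ix_i$ with $\sum_i\abs{t_i}\le1$. In particular $\norm u<1$.

For the Minkowski functional of $K$ we have $A_0(1)=K$, and hence $1\notin\Sigma_0$. On the other hand, $\mu\in A_1(1)$ and $\pair\mu{x_i}\to1$, so $1\in\Sigma_1$ by Proposition~\ref{prop:interlace}. It remains to apply Lemma~\ref{lem:operations}(c) with $c=1$ and $\Lambda=1+\eps$.
\end{proof}

\section{Relation to Total Variation}\label{sec:tv}

Eigenvalues which need many dualizations also occur for a familiar functional. Let $0<\delta\le1$ and $w(x)=1+\delta x$. On $\Co((0,1))$ with the supremum norm define
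\[
 J(u)=\int_{(0,1)}w\dd\abs{Du}
\]
if $u$ has bounded variation, and $J(u)=\infty$ otherwise. Here $Du$ is the distributional derivative. This functional is admissible, with $J\ge2\norm\cdot_\infty$.

\begin{theorem}[Weighted total variation]\label{thm:tv}
We have $\Sigma_0(J)=\emptyset$ and $(2,2+\delta)\subset\Sigma_1(J)$. Moreover, for every integer $d$ with $1\le d<1+1/\delta$,
\[
 2d\in\Sigma_{2d+1}(J)\setminus\Sigma_{2d}(J).
\]
\end{theorem}

The reason is that an approximate eigenvector for $2d$ must perform $d$ oscillations close to the origin, interlaced with the mass of the dual variable. For $u$ of bounded variation and a finite signed measure $\mu$ on $(0,1)$ put
\begin{align*}
 t_j(u)&=\inf\big\{x\in(0,1)\st\abs{Du}((0,x])\ge\abs{2j-\tfrac12}\big\},&&0\le j\le d,\\
 s_j(\mu)&=\inf\big\{x\in(0,1)\st2d\,\abs\mu((0,x])\ge2j-1\big\},&&1\le j\le d,
\end{align*}
with $\inf\emptyset=1$. All these numbers are positive.

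\begin{lemma}\label{lem:tv}
Let $1\le d<1+1/\delta$. If $u_i\in A_0(2d)$, $\mu_i\in A_1(2d)$ and $\pair{\mu_i}{u_i}\to1$, then $t_d(u_i)\to0$, and for large $i$
\[
 t_0(u_i)\le s_1(\mu_i)\le t_1(u_i)\le\dots\le s_d(\mu_i)\le t_d(u_i).
\]
\end{lemma}

\begin{proof}
It suffices to find, in any given subsequence, a further one along which the claims hold. Since $J_1(2d\mu_i)\le1$, the Hahn--Banach theorem in $\Lp^1(w\dd x)$ gives $\sigma_i$ with $\abs{\sigma_i}\le w$ and $D\sigma_i=-2d\mu_i$. Take the graph of $(u_i,\sigma_i)$ over $[0,1]$ and fill in the jumps of $\sigma_i$ with segments. This curve has length at most $1+4d$. Parametrize it with constant speed by $\tau\in[0,1]$, and let $x_i(\tau)$ be its first coordinate.

A subsequence of these curves converges uniformly, with weak$^*$ convergent derivatives, to a Lipschitz curve $(x,u,\sigma)$. Here $\abs u\le1$, $\abs\sigma\le w(x)$, and $u$ vanishes at both ends. Passing to the limit and using lower semicontinuity, we get
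\[
 \int_0^1\sigma u'\dd\tau=-\int_0^1u\sigma'\dd\tau=2d,\qquad
 \int_0^1w(x)\abs{u'}\dd\tau\le2d,\qquad\int_0^1\abs{\sigma'}\dd\tau\le2d.
\]
Both inequalities must be equalities, and almost everywhere
\begin{equation}\label{eq:curve}
 \sigma u'=w(x)\abs{u'},\qquad-u\sigma'=\abs{\sigma'}.
\end{equation}
On each component of $\{\abs u<1\}$ the second identity makes $\sigma$ constant, and then the first makes $u$ monotone. Since $u\not\equiv0$, it varies by $1$ on the first and on the last component, and by $2$ on each of the others. So there are finitely many components, say $d_0+1$, and $\int\abs{u'}=2d_0$. From $1\le w\le1+\delta$ we obtain $d_0\le d\le(1+\delta)d_0$. As $(d-1)\delta<1$, this forces $d_0=d$. It follows that $x=0$ almost everywhere on $\{u'\ne0\}$.

By \eqref{eq:curve}, $\sigma$ now takes the values $1$ and $-1$ alternately on the components. Its total variation is $2d$, so it varies by exactly $2$ between consecutive components. Let $U(\tau)$ and $M(\tau)$ be the variations of $u$ and $\sigma$ on $[0,\tau]$. We have shown that $(U,M)$ passes through the points $(2j-1,2j-2)$ and $(2j-1,2j)$ for $1\le j\le d$.

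The corresponding variations $U_i,M_i$ of the approximating curves converge pointwise to $U,M$. Indeed, variation is lower semicontinuous on both $[0,\tau]$ and $[\tau,1]$, and $U_i(1),M_i(1)\le2d=U(1)=M(1)$. At a parameter $\tau$ with $(U,M)=(2j-1,2j-2)$ we therefore have
\[
 t_{j-1}(u_i)\le x_i(\tau)\le s_j(\mu_i)\qquad\text{for large }i.
\]
At a parameter with $(U,M)=(2j-1,2j)$ we likewise have $s_j(\mu_i)\le x_i(\tau)\le t_j(u_i)$. Finally, there is $\tau$ with $U(\tau)>2d-\frac12$ and $x(\tau)=0$. For large $i$ this gives $t_d(u_i)\le x_i(\tau)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Suppose that $u\ne0$, $\mu\in\Phi(u)$ and $\lambda\mu\in\partial J(u)$. The measure $\mu$ is concentrated where $\abs u$ is maximal \cite[Section~2.2]{BK}. Let $x_0>0$ be the first such point. Then $J(v)\ge J(u)$ for all $v$ which agree with $u$ on $[x_0,1)$. Since $w>1$ on $(0,1)$, the interval $(0,x_0)$ contributes strictly more than $\norm u_\infty$ to $J(u)$. For $v=u(x_0)\min\{1,x/\eps\}$ on $(0,x_0)$ it contributes at most $(1+\eps)\norm u_\infty$. This is a contradiction for small $\eps$, so $\Sigma_0(J)=\emptyset$.

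Let $x\in(0,1)$ and $\lambda=1+w(x)$. Splitting the integral at $x$ gives $J(u)\ge\lambda\abs{u(x)}$, so the Dirac measure at $x$ lies in $A_1(\lambda)$. Let $v_\eps$ rise linearly from $0$ to $1$ on $[0,\eps]$, equal $1$ up to $x$, fall linearly to $0$ on $[x,x+\eps]$, and vanish afterwards. Then $J(v_\eps)\to\lambda$. The functions $\lambda v_\eps/J(v_\eps)$ lie in $A_0(\lambda)$ and their values at $x$ tend to $1$. Thus $\lambda\in\Sigma_1(J)$.

To see that $2d\in\Sigma_{2d+1}(J)$, let $k\in[\N]^{2d+1}$. Define a continuous function $v$ which is affine on the $d+1$ intervals $[2^{-k_j},\frac32\,2^{-k_j}]$ with $j$ odd and constant on the complementary intervals. Read from right to left, the constant values are $0,1,-1,\dots,(-1)^{d-1},0$. Then $J(v)\le2d(1+1/k_1)$. Put
\[
 u_{k'}=\Big(1-\frac1{k_1}\Big)v,\qquad
 \pair{\mu_{k''}}{u}=\frac1d\sum_{j=1}^d(-1)^{j-1}u(2^{-k_{2j}}).
\]
These depend only on the indicated parts of $k$, and $u_{k'}\in A_0(2d)$. Since $2d\pair{\mu_{k''}}u\le\abs{Du}((0,1))\le J(u)$, we have $\mu_{k''}\in A_1(2d)$. Their pairing is $1-1/k_1$, so Proposition~\ref{prop:interlace} applies.

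Finally, suppose that $2d\in\Sigma_{2d}(J)$, and take families $u_{l'}$ and $\mu_{l''}$, $l\in[\N]^{2d}$, as in Proposition~\ref{prop:interlace}. Consider the deterministic vectors
\[
 \Big(\frac1{t_d(u_{l'})},\ \frac1{s_d(\mu_{l''})},\ \dots,\ \frac1{s_1(\mu_{l''})},\ \frac1{t_0(u_{l'})}\Big)\in\R^{2d+1}.
\]
The entries in odd positions depend only on $l_2,l_4,\dots$, and those in even positions only on $l_1,l_3,\dots$. By Lemma~\ref{lem:tv}, for every $M$ the entries are nondecreasing and exceed $M$ as soon as $l_1$ is large enough. This contradicts Lemma~\ref{lem:short}.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

For admissible functionals, dualization preserves min-max values and never destroys an eigenvalue. Nothing more can be said about eigenvalues in general: on $\Co(\Omega)$, every increasing sequence of analytic sets with a positive lower bound occurs. The equivalence of the primal and the dual problem for the Lipschitz constant is therefore due to compactness, and it fails already for a weighted total variation.

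We leave two questions open. First, which sequences occur on $\Co(\Omega)$ if $J$ is required to be an equivalent norm? Theorem~\ref{thm:main} answers this when the union has a largest element which lies in $\Sigma_0$. Second, does every nonreflexive space, with its given norm, carry for each $m\ge1$ an admissible $J$ with $\Sigma_m(J)\ne\Sigma_{m+1}(J)$? Theorem~\ref{thm:reflexive} is the corresponding statement for $m=0$.

\end{document}
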